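# Learning Probabilistic Maximum Coverage Bandits without a Shared Parameter: A Layered Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the context-aware probabilistic maximum coverage (C-PMC) bandit, an agent selects $K$ servers per round to cover $n$ users, and one unknown $d$-dimensional parameter describes them all. We give every user an arbitrary parameter of its own. Adding up per-user confidence widths then gives a regret bound of order $n\sqrt T$. We show that this loss is avoidable when outcomes are independent and contexts are oblivious, meaning that they do not react to the interaction. With one call per round to any $\alpha$-approximation oracle, our algorithm has $\alpha$-regret $\tilde O(\sqrt{dn\min\{K,n\}T}+dn)$. For $\alpha=1$, $T\ge d\ge2$ and parameter norms up to $\sqrt d$, we prove a matching lower bound, and show that identical users already force $\Omega(\sqrt{dnT}+dn)$. In this regime, sharing a parameter saves at most a factor $\tilde O(\sqrt K)$, however large the population. Obliviousness is necessary: with adaptive contexts, two servers, $K=1$, $d=2$ and bounded parameters, the minimax regret is $\tilde\Theta(n^{3/4}\sqrt T)$ for large $n$ and $T\ge n^{3/2}$.**

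## I. Introduction

Probabilistic maximum coverage (PMC) describes a decision that is made once for a whole population. An operator picks at most $K$ candidates from a set $\mathcal U$. Each of them reaches each target in a set $\mathcal V$ with some probability, and the operator collects the weight of the targets reached. In a content delivery network, the candidates are servers and the $n=|\mathcal V|$ targets are users. Typically $K$ is small and $n$ is very large.

Liu et al. [1] introduced the C-PMC bandit to learn such systems at scale. They write every unknown mean as a linear function of observed features, with one parameter $\theta^*\in\mathbb R^d$ for the whole graph. Their algorithm VAC²UCB has a regret bound with leading term $\tilde O(d\sqrt{nT})$. Rewards are of order $n$, so this term, measured per user, shrinks as the population grows.

That guarantee comes from pooling the feedback of all users, which requires them to respond to features in the same way. Users may, however, differ in their tolerance of delay or their taste in content. Suppose each has its own parameter. Stacking the parameters gives dimension $dn$, and the leading term of [1] becomes $dn^{3/2}\sqrt T$. Keeping one confidence set per user is better, but the widths still add up to order $n\sqrt T$.

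This raises the question we study: *does the $\sqrt n$ rate require the users to be alike?* For oblivious contexts it does not. Every user receives the same action, so the agent only has to estimate population totals, in which independent and nearly unbiased errors cancel. The difficulty is to keep the errors independent and nearly unbiased. Adaptive play couples the users, the reward is nonlinear, and actions can be searched only through an approximation oracle.

### A. Our Contributions

**(1) Model Formulation:** We define personalized C-PMC, in which the targets have unrelated parameters. We keep the independent outcomes and probabilistic feedback of [1]. We assume no clusters, prior, feature diversity or minimum observation probability.

**(2) Algorithm Design:** We propose Layered Pessimism with Bonus (LPB). Each round is assigned to a random layer. Its action maximizes a pessimistic estimate from the layer below, plus an exploration bonus for the chosen layer. This objective is itself a coverage function, so one oracle call suffices.

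**(3) Theoretical Analysis:** For oblivious contexts, LPB has $\alpha$-regret $\tilde O(\sqrt{dn\min\{K,n\}T}+dn)$ (Theorem 1). For $\alpha=1$, $T\ge d\ge2$ and parameter norms up to $\sqrt d$, both terms are optimal up to logarithmic factors (Theorem 2).

**(4) Adaptive Contexts:** If contexts may react to past outcomes, every algorithm suffers $\Omega(n^{3/4}\sqrt T)$ exact regret on some two-server instance, for large $n$ and $T\ge\sqrt n$. A second algorithm attains this rate up to logarithmic factors when $T\ge n^{3/2}$ and the number of servers, the dimension and the parameter norms are bounded (Theorem 3).

### B. Related Works

PMC bandits were studied by Chen et al. [2]. Variance-adaptive methods reduced the dependence on $K$ [3], [4], and were carried to linear contexts in [1], [5]. These last two papers are the closest to ours. For additive rewards, Takemura et al. [6] treat a shared linear model, and Qin and Zhang [7] treat general function classes. Hu and Ghuge [8] give an oracle reduction for non-contextual problems, with regret proportional to the reward range, which here is $n$.

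Cancellation of independent errors is used in non-contextual semi-bandits by ESCB [9] and its nonlinear extension [10]. These methods maximize an index that differs from the offline objective. Heterogeneous linear users are usually handled by clustering or similarity assumptions [11]–[13], in models where each user receives its own action.

Several of our tools have earlier sources. Splitting data into layers to obtain independence is due to Auer [14] and Chu et al. [15]. Their elimination scheme could be adapted to our model for $K=1$ and known weights, but it enumerates the actions and needs a linear reward. Regression weighted by an optimistic variance comes from [16] and is used in [1], [5]. Bonuses quadratic in the confidence width appear in [17], [18]. The phases in Theorem 2 follow [15].

Jin [19] determined the cost of adaptive contexts in linear bandits with one scalar observation per round. Our adaptive lower bound adopts the idea there of spending an information budget over phases. It needs a different argument, because our agent observes all $n$ users in each round. The accompanying upper bound uses inverse-gap weighting [20], [21].

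## II. System Model

We write $[N]=\{1,\dots,N\}$ and $\|x\|_G=\sqrt{x^\top Gx}$. Logarithms are natural, and the horizon $T\ge2$ is known.

**Arms and parameters.** Target $v$ owns two *blocks* of arms: the edge block $\mathcal U\times\{v\}$ and the node block $\{v\}$. There are $m=n(|\mathcal U|+1)$ arms in total. Target $v$ has an unknown parameter $\theta_v\in\mathbb R^{d_v}$ with $\|\theta_v\|_2\le B$, where $B\ge1$ is known. Let $D=\sum_vd_v$.

In round $t$, each arm $i$ of target $v$ has an observed feature $\phi_t(i)\in\mathbb R^{d_v}$ of norm at most one. Its outcome $X_{t,i}$ is Bernoulli with mean
$$\mu_{t,i}=\langle\theta_v,\phi_t(i)\rangle\in[0,1].$$
As in [1], the outcomes of a round are independent given the past and the features. Missing edges and absent users have zero features.

Contexts are *oblivious* if the whole feature sequence is fixed before play. It may depend on the parameters and is revealed one round at a time. Contexts are *adaptive* if they may also depend on past actions and observations.

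**Actions and feedback.** The agent picks $S_t\in\mathcal S=\{S\subseteq\mathcal U:|S|\le K\}$, where $1\le K\le|\mathcal U|$. It observes $X_{t,(u,v)}$ for all $u\in S_t$ and $v\in\mathcal V$. Target $v$ is *covered* if one of its observed edges has outcome one. The agent observes and earns $X_{t,v}$ exactly when $v$ is covered.

A *local set* $A$ consists of at most $K$ arms from one block. Define
$$p(A;\mu)=1-\prod_{i\in A}(1-\mu_i),\qquad p_v(S;\mu)=p(S\times\{v\};\mu).$$
The expected reward is $r(S;\mu)=\sum_v\mu_v\,p_v(S;\mu)$.

**Oracle and regret.** A deterministic $\alpha$-approximation oracle takes a PMC instance on $\mathcal U$ with nonnegative target weights. It returns a set in $\mathcal S$ worth at least $\alpha$ times the optimum. The greedy algorithm does this in polynomial time with $\alpha=1-1/e$ [22]. With $S_t^*\in\arg\max_Sr(S;\mu_t)$, the regret is
$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).$$
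The notation $\tilde O$ hides powers of $\log(mBT)$.

## III. Algorithm Design

LPB uses the following parameters. We have not optimized the constants.
$$\kappa=\min\{2n,\log(1+|\mathcal S|)\},\qquad \lambda=10+\sqrt{\kappa T/D},\qquad L=1+\lceil\log_{3/2}T\rceil,$$
$$\beta=2\log(2LmT^3),\quad \xi=\frac1{KT},\quad \gamma=\frac{\xi^2}{B^2},\quad J=2\log(1+\lambda K),\quad C=960J.$$
Let $\pi$ be the distribution on $[L]$ with $\pi_\ell\propto(3/2)^\ell$. Then $\pi_1\le1/T$.

Each layer $\ell\in[L]$ keeps a Gram matrix $G$ and a vector $y$ for each block. At the start of round $t$, these define a radius and an estimate for each arm $i$ of the block:
$$s_{t,i}^\ell=\min\{1,\ \beta\|\phi_t(i)\|_{G^{-1}}+\xi\},\qquad \hat\mu_{t,i}^\ell=\mathrm{clip}_{[0,1]}\big(\phi_t(i)^\top G^{-1}y\big).\tag{1}$$
A dummy layer $0$ has $s^0_{t,i}=1$ and $\hat\mu^0_{t,i}=0$. Omitting the indices $t,i$, the optimistic variance and the penalized estimate are
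$$\bar V^\ell=\hat\mu^\ell(1-\hat\mu^\ell)+2s^\ell,\qquad \underline\mu^\ell=\max\Big\{0,\ \hat\mu^\ell-\frac{6\lambda(s^\ell)^2}{\bar V^\ell}\Big\}.\tag{2}$$
For $\ell\ge1$, the variance proxy and the exploration score are
$$\omega^\ell=\bar V^{\ell-1}+s^\ell,\qquad g^\ell=1-\exp\big(-\lambda(s^\ell)^2/\omega^\ell\big).\tag{3}$$
Layer $\ell$ maximizes $f_t^\ell(S)=r(S;\underline\mu_t^{\ell-1})+\mathrm{bon}_t^\ell(S)$, where
$$\mathrm{bon}_t^\ell(S)=C\sum_vg_{t,v}^\ell\,p_v(S;\underline\mu_t^{\ell-1})+C^2\sum_vp_v(S;g_t^\ell).\tag{4}$$
This is a PMC instance with two copies of each target. One copy has weight $\underline\mu^{\ell-1}_{t,v}+Cg^\ell_{t,v}$ and edge probabilities $\underline\mu_t^{\ell-1}$. The other has weight $C^2$ and edge probabilities $g_t^\ell$.

> **Algorithm 1** LPB: Layered Pessimism with Bonus
>
> Set $G=\gamma I$ and $y=0$ for every layer and block. In each round $t=1,\dots,T$:
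>
> 1. Draw $\ell=\ell_t\sim\pi$. Toss an independent fair coin to declare an *edge round* or a *node round*.
> 2. Observe the features, and compute $\underline\mu_t^{\ell-1}$, $\omega_t^\ell$ and $g_t^\ell$ from (1)–(3).
> 3. Play $S_t=\mathrm{ORACLE}(f_t^\ell)$.
> 4. In an edge round, let $\tau_t=S_t\times\mathcal V$. In a node round, let $\tau_t$ be the set of covered targets.
> 5. *Record* each $i\in\tau_t$ in its block of layer $\ell$: add $\phi_t(i)\phi_t(i)^\top/\omega^\ell_{t,i}$ to $G$, and add $\phi_t(i)X_{t,i}/\omega^\ell_{t,i}$ to $y$.

Three features of this design drive the analysis.

*A layer never acts on its own estimates.* Its actions and regression weights use only its Gram matrices and the estimates of the layer below. Its errors are therefore conditionally independent across blocks. The coin is needed because edge outcomes decide which node outcomes are seen.

*The penalty is quadratic in the radius.* For a well-estimated arm, $\underline\mu$ is not a lower confidence bound. It controls over-estimation only after summing over the population. Dividing by the variance lets the same penalty absorb the bias from clipping and from the product in $p$.

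*The bonus of one layer repays the penalty in the next.* If layer $\ell$ is uncertain about $S_t^*$, then layer $\ell+1$ undervalues that set, but layer $\ell$ gives it a large bonus. On average over the random layer, $S_t^*$ keeps essentially its full value. This is all that an approximation oracle needs.

## IV. Theoretical Analysis

### A. Main Results

**Theorem 1.** *For oblivious contexts and any $\alpha$-approximation oracle, LPB satisfies*
$$\mathrm{Reg}_\alpha(T)=O\Big(\big(\sqrt{\kappa DT}+D\big)\log^6(mBT)\Big),\qquad \kappa\le\min\{2n,\ K\log(|\mathcal U|+2)\}.$$
*If every $d_v=d$, this is $\tilde O(\sqrt{dn\min\{K,n\}T}+dn)$.*

**Theorem 2.** *Let $T\ge d\ge2$, $B\ge\sqrt d$ and $M\in[\min\{K,n\}]$. For every algorithm there is an oblivious instance with all $d_v=d$ and $|\mathcal U|\le4K$ on which*
$$\mathrm{Reg}_1(T)=\Omega\big(\sqrt{dnMT}+dn\big).$$
*This holds even if the targets form $M$ known groups, each sharing one parameter, and all outcomes are observed.*

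*Proof.* See Appendix VII-F. ∎

**Theorem 3.** *Suppose contexts are adaptive.*

*(a) Let $|\mathcal U|=2$, $K=1$, $d_v=2$ and $B\ge\sqrt2$. If $n$ exceeds an absolute constant and $T\ge\sqrt n$, every algorithm has $\mathrm{Reg}_1(T)=\Omega(n^{3/4}\sqrt T)$ on some instance.*

*(b) If $|\mathcal U|$, $\max_vd_v$ and $B$ are bounded by constants, some algorithm has $\mathrm{Reg}_1(T)=O(n^{3/4}\sqrt{T\log T}+n^{3/2}\log T)$.*

*Proof.* See Appendices VII-G and VII-H. ∎

**Discussions.** Taking $M=\min\{K,n\}$ in Theorem 2 shows that, under its conditions, LPB with an exact oracle is minimax optimal up to logarithmic factors. In particular, the independence from $K$ obtained in [1] cannot survive personalization. Taking $M=1$ shows that this is the only polynomial loss: $n$ unrelated users cost at most $\tilde O(\sqrt K)$ times as much as $n$ identical ones.

When $K\le d$, our leading term is, up to logarithmic factors, no larger than the $d\sqrt{nT}$ of [1], although we learn $n$ times as many parameters. The bound of [1] also allows adaptive contexts, and Theorem 3 shows that sharing is essential there. Our lower bounds concern $\alpha=1$, and we make no optimality claim for $\alpha<1$.

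### B. Regret Analysis

With oblivious contexts, $\mu_t$ and $S_t^*$ are deterministic. We may draw all outcomes in advance, independently of one another and of the layers and coins. Define
$$V_{t,i}=\mu_{t,i}(1-\mu_{t,i}),\qquad h^\ell_{t,i}=\frac{(s_{t,i}^\ell)^2}{V_{t,i}+s_{t,i}^\ell},\qquad \Psi_t^\ell(A)=\log\Big(1+\lambda\sum_{i\in A}h_{t,i}^\ell\Big).$$
The uncertainty of layer $\ell$ about the edges and the nodes of $S_t^*$ is measured by
$$P_t^\ell=\sum_v\Psi_t^\ell(S_t^*\times\{v\}),\qquad Q_t^\ell=\sum_vp_v(S_t^*;\mu_t)\,\Psi_t^\ell(\{v\}).$$
Since $h\le1$, both lie in $[0,nJ/2]$.

Let $\mathcal N_\ell$ be the event that $|\hat\mu^\ell_{t,i}-\mu_{t,i}|\le s^\ell_{t,i}$ for all $t$ and $i$, and let $\mathcal N=\bigcap_\ell\mathcal N_\ell$. The event $\mathcal N_0$ always holds. Let $\mathcal F_\ell$ be the $\sigma$-field generated by

- the layers and coins of all $T$ rounds,
- all outcomes of the rounds with $\ell_t<\ell$, and
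- the edge outcomes of the node rounds with $\ell_t=\ell$.

The first lemma says that each layer is a fixed-design experiment given $\mathcal F_\ell$.

**Lemma 1** (Independence and concentration)**.** *Let $\ell\in[L]$. The statistics of all lower layers are $\mathcal F_\ell$-measurable. So are the Gram matrices, radii, variance proxies and recorded pairs $(t,i)$ of layer $\ell$. Given $\mathcal F_\ell$, the outcomes recorded in layer $\ell$ are independent and have their original laws. On $\mathcal N_{\ell-1}$ we have $\Pr(\neg\mathcal N_\ell\mid\mathcal F_\ell)\le1/(LT^2)$. Hence $\Pr(\neg\mathcal N)\le1/T^2$.*

*Proof.* See Appendix VII-A. ∎

The next lemma is where the errors of different users cancel.

**Lemma 2** (Population-level over-estimation)**.** *For every $t$ and $0\le\ell\le L$,*
$$\mathbb E\max_{S\in\mathcal S}\big[r(S;\underline\mu_t^\ell)-r(S;\mu_t)\big]\le\kappa/\lambda+n/T.$$
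*On $\mathcal N$, every local set satisfies $p(A;\underline\mu_t^\ell)\le2p(A;\mu_t)$.*

*Proof.* See Appendix VII-B. ∎

**Lemma 3** (Second-order under-estimation)**.** *For every $t$ and $0\le\ell\le L$,*
$$\mathbb E\,r(S_t^*;\underline\mu_t^\ell)\ge r(S_t^*;\mu_t)-10\,\mathbb E[P_t^\ell+Q_t^\ell]-5n/T.$$
*On $\mathcal N$, every local set satisfies $p(A;\underline\mu_t^\ell)\ge\frac12p(A;\mu_t)-10\Psi_t^\ell(A)$.*

*Proof.* See Appendix VII-C. ∎

The bonus relies on a variance estimate from the layer below, which may be poor. The resulting error halves from one layer to the next.

**Lemma 4** (Contraction across layers)**.** *On $\mathcal N$, for every $t$, $\ell\in[L]$ and local set $A$,*
$$8J\,p(A;g_t^\ell)\ge\Psi_t^\ell(A)-\tfrac12\Psi_t^{\ell-1}(A).$$

*Proof.* See Appendix VII-D. ∎

**Lemma 5** (Total bonus)**.** *With $\Gamma=\log(1+B^2K^4T^4)$,*
$$\mathbb E\sum_t\mathrm{bon}_t^{\ell_t}(S_t)\le21\,C^2\beta^2L\Gamma\lambda D.$$

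*Proof.* See Appendix VII-E. ∎

*Proof of Theorem 1.* Fix $t$ and omit it from the notation. Let $\Phi^\ell=120CP^\ell+60Q^\ell$, so that $0\le\Phi^\ell\le nC^2$. On $\mathcal N$, the second part of Lemma 3, followed by Lemma 4, gives
$$\begin{aligned}\mathrm{bon}^\ell(S^*)&\ge\frac C2\sum_vg_v^\ell\,p_v(S^*;\mu)-10CP^{\ell-1}+C^2\sum_vp_v(S^*;g^\ell)\\&\ge60Q^\ell-30Q^{\ell-1}+120CP^\ell-70CP^{\ell-1}.\end{aligned}$$
Therefore, on $\mathcal N$,
$$\mathrm{bon}^\ell(S^*)-10(P^{\ell-1}+Q^{\ell-1})\ge\Phi^\ell-\tfrac23\Phi^{\ell-1}.$$
Outside $\mathcal N$, this inequality fails by at most $2nC^2$. Adding the first part of Lemma 3 for layer $\ell-1$ yields
$$\mathbb Ef^\ell(S^*)\ge r(S^*;\mu)+\mathbb E\big[\Phi^\ell-\tfrac23\Phi^{\ell-1}\big]-3nC^2/T.$$
Since $\frac23\pi_{\ell+1}=\pi_\ell$, the potentials telescope:
$$\sum_{\ell=1}^L\pi_\ell\big(\Phi^\ell-\tfrac23\Phi^{\ell-1}\big)=\pi_L\Phi^L-\tfrac23\pi_1\Phi^0\ge-nC^2/T.$$
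The layer $\ell_t$ is independent of all statistics at the start of round $t$, so
$$\mathbb Ef_t^{\ell_t}(S_t^*)\ge r(S_t^*;\mu_t)-4nC^2/T.\tag{5}$$
The same independence, Lemma 2 and the oracle guarantee give
$$\begin{aligned}\mathbb E\,r(S_t;\mu_t)&\ge\mathbb E\big[f_t^{\ell_t}(S_t)-\mathrm{bon}_t^{\ell_t}(S_t)\big]-\kappa/\lambda-n/T\\&\ge\alpha\,\mathbb Ef_t^{\ell_t}(S_t^*)-\mathbb E\,\mathrm{bon}_t^{\ell_t}(S_t)-\kappa/\lambda-n/T.\end{aligned}$$
Insert (5), sum over $t$ and apply Lemma 5:
$$\mathrm{Reg}_\alpha(T)\le\kappa T/\lambda+21C^2\beta^2L\Gamma\lambda D+5nC^2.$$
Each of $C,\beta,L,\Gamma$ is $O(\log(mBT))$, and $n\le D$. The choice of $\lambda$ gives the stated regret. The bound on $\kappa$ follows from $|\mathcal S|\le(|\mathcal U|+1)^K$. ∎

## V. Applications for Personalized C-PMC

We state the consequences of Theorem 1 for the two applications in [1]. All assume independent outcomes and oblivious contexts. We report no experiments.

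### A. Mobile Crowdsensing with Location-Specific Models

Here the candidates are participants and the targets are locations. Each location may have its own linear relation between device features and data quality. Its importance weight is known. We represent that weight by one extra coordinate, and the agent simulates the node outcome itself. With the greedy oracle, LPB runs in polynomial time and has $(1-1/e)$-regret $\tilde O(\sqrt{dnKT}+dn)$, however much the locations differ.

### B. Content Delivery with User-Specific Models

Each user may have its own $d_1$ sensitivities to network conditions and its own $d_2$ content preferences. Theorem 1 applies with $d=d_1+d_2$. Users may come and go, in which case $n$ counts distinct users.

The non-contextual problem is also covered. On a graph with edge set $\mathcal E$ and no isolated target, one-hot features give $D=|\mathcal E|+n\le2|\mathcal E|$. The $\alpha$-regret is then $\tilde O(\sqrt{\min\{K,n\}|\mathcal E|T}+|\mathcal E|)$. Compared with the $\tilde O(\sqrt{n|\mathcal E|T})$ bound of VACUCB [4], this replaces $n$ by $\min\{K,n\}$ in the leading term, using the same kind of oracle.

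## VI. Conclusion

With independent outcomes and oblivious contexts, the $\sqrt n$ leading term of coverage bandits does not need a shared parameter. LPB attains it with one oracle call per round, and with an exact oracle it is minimax optimal up to logarithmic factors under the conditions of Theorem 2. For small action sets and long horizons, adaptive contexts raise the exponent of $n$ from $1/2$ to $3/4$. We leave open the optimal dependence on $d$, $K$ and $|\mathcal U|$ in the adaptive case, and the extension to nonlinear user models.

## VII. Appendix

### A. Proof of Lemma 1

We use induction on $\ell$, and within a layer on $t$. The statistics of layer $\ell-1$ are functions of $\mathcal F_{\ell-1}$ and of the outcomes recorded in that layer. They are therefore $\mathcal F_\ell$-measurable.

Suppose the Gram matrices of layer $\ell$ at round $t$ are $\mathcal F_\ell$-measurable. Then so are $s_t^\ell$, $\omega_t^\ell$, $g_t^\ell$ and, if $\ell_t=\ell$, the action $S_t$. In an edge round, $S_t$ determines $\tau_t$. In a node round, $\tau_t$ also depends on that round's edge outcomes, which belong to $\mathcal F_\ell$. The next Gram matrices are thus measurable too. No outcome recorded in layer $\ell$ is among those generating $\mathcal F_\ell$, which gives the independence claim.

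The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$. Hence, for any arm and layer,
$$|\hat\mu-\mu|\le s\quad\Longrightarrow\quad V+s\le\bar V\le V+3s.\tag{6}$$

Condition on $\mathcal F_\ell$ and assume $\mathcal N_{\ell-1}$. Fix a round and a block of target $v$. Let its records so far in layer $\ell$ have features $\phi_j$, variance proxies $\omega_j$ and centered outcomes $\eta_j$. For an $\mathcal F_\ell$-measurable vector $\psi$, put
$$Z(\psi)=\sum_j\psi^\top G^{-1}\phi_j\,\eta_j/\omega_j.$$
Since $G\succeq\gamma I$,
$$\big|\psi^\top G^{-1}y-\langle\psi,\theta_v\rangle-Z(\psi)\big|=\gamma|\psi^\top G^{-1}\theta_v|\le\xi\|\psi\|_{G^{-1}}.\tag{7}$$

We claim that $\|\phi_j\|_{G^{-1}}\le\omega_j$. If $\omega_j\ge1$, then $G\succeq\phi_j\phi_j^\top/\omega_j$ gives $\|\phi_j\|_{G^{-1}}\le\sqrt{\omega_j}\le\omega_j$. Otherwise the radius $s_j$ at the time of recording was below one. As $G$ only grows, $\|\phi_j\|_{G^{-1}}\le s_j\le\omega_j$.

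Thus each summand of $Z(\psi)$ is at most $\|\psi\|_{G^{-1}}$ in absolute value. By (6), $\mathrm{Var}(\eta_j)\le\omega_j$, so the variances of the summands add up to at most $\|\psi\|^2_{G^{-1}}$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
$$\mathbb EZ(\psi)=0,\qquad\mathbb EZ(\psi)^2\le\|\psi\|^2_{G^{-1}},\qquad\mathbb Ee^{aZ(\psi)}\le e^{a^2\|\psi\|^2_{G^{-1}}},\tag{8}$$
where the last bound holds for $a\ge0$ with $a\|\psi\|_{G^{-1}}\le1$. Bernstein's inequality gives
$$\Pr\big(|Z(\psi)|>\beta\|\psi\|_{G^{-1}}\big)\le2e^{-\beta^2/(2+2\beta/3)}\le2e^{-\beta/2}=\frac1{LmT^3}.$$
Take $\psi=\phi_t(i)$ and use (7). Clipping cannot increase the error, and it keeps the error at most one. A union bound over the $mT$ pairs $(t,i)$ bounds $\Pr(\neg\mathcal N_\ell\mid\mathcal F_\ell)$. Summing over the first layer that fails bounds $\Pr(\neg\mathcal N)$. ∎

### B. Proof of Lemma 2

**Arm-level bounds.** Fix $t$, $\ell$ and a local set $A$. Write $p=p(A;\mu)$ and $\underline p=p(A;\underline\mu)$. Let $e_i=\hat\mu_i-\mu_i$, and let $I$ be the indicator that $|e_i|\le s_i$ for every arm in the block of $A$.

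Call arm $i$ *fine* if $\lambda s_i\le V_i$, and *coarse* otherwise. For $\ell\ge1$ this classification is $\mathcal F_\ell$-measurable. In layer $0$ every arm is coarse. Assume $I=1$. By (6), the penalty in (2) lies between $2\lambda h_i$ and $6\lambda h_i$.

A coarse arm has $s_i\le(\lambda+1)h_i\le2\lambda h_i$. Therefore
$$\mu_i-8\lambda h_i\le\underline\mu_i\le\mu_i.\tag{9}$$

For a fine arm put $q_i=s_i^2/V_i$. Then $q_i\le2h_i$ and $\lambda q_i\le s_i\le V_i/\lambda$. In particular $s_i<1$ and $\hat\mu_i\in(0,1)$, so neither quantity in (1) was truncated. Also $\hat\mu_i-\lambda q_i\ge\mu_i-2s_i\ge0$. Together with (7), this gives
$$\hat\mu_i-6\lambda h_i\le\underline\mu_i\le\hat\mu_i-\lambda q_i,\qquad|e_i-Z(\phi_t(i))|\le s_i^2\le q_i.\tag{10}$$

Let $F$ be the set of fine arms in $A$, and define
$$c_i=\prod_{j\in A\setminus\{i\}}(1-\mu_j),\qquad\psi=\sum_{i\in F}c_i\phi_t(i),\qquad\bar q=\sum_{i\in F}c_iq_i.$$
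The sum $\sum_{i\in A}c_i\mu_i$ is the probability of exactly one success, so it is at most $p$. Fineness and the Cauchy–Schwarz inequality now give
$$\beta\|\psi\|_{G^{-1}}\le\sum_{i\in F}c_is_i\le\min\{p/\lambda,\ \sqrt{\bar q}\}.\tag{11}$$

**One block.** The lemma is trivial for $\ell=0$, so let $\ell\ge1$. For $i\in F$ put $x_i=(e_i-\lambda q_i)/(1-\mu_i)$. Then $|x_i|\le2s_i/(1-\mu_i)\le1/2$, and so $1-x_i\ge e^{-x_i-x_i^2}$. By (9) and (10),
$$1-\underline p\ge(1-p)\prod_{i\in F}(1-x_i)\ge(1-p)\Big(1-\sum_{i\in F}(x_i+x_i^2)\Big).$$
We have $1-p=c_i(1-\mu_i)$ and $(1-\mu_i)x_i^2\le4q_i$. Using (10), (11) and $\lambda\ge10$,
$$\underline p-p\le\sum_{i\in F}c_i\big(e_i-(\lambda-4)q_i\big)\le\min\Big\{\frac p\lambda,\ Z(\psi)-\frac\lambda2\bar q\Big\}.\tag{12}$$
The first bound proves the second claim of the lemma.

For $0\le a\le\lambda$, (11) and $\beta\ge2$ give $a\|\psi\|_{G^{-1}}\le1$ and $a^2\|\psi\|_{G^{-1}}^2\le a\lambda\bar q/2$. By (8) and (12), on $\mathcal N_{\ell-1}$,
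$$\mathbb E\big[I\,e^{a(\underline p-p)}\mid\mathcal F_\ell\big]\le1.\tag{13}$$
This also covers node blocks, because $p(\{v\};\mu)=\mu_v$.

**All blocks.** Fix $S$, and write $p_v=p_v(S;\mu)$ and $\underline p_v=p_v(S;\underline\mu)$. Then
$$\Delta(S):=r(S;\underline\mu)-r(S;\mu)=\sum_v\big[\underline p_v(\underline\mu_v-\mu_v)+\mu_v(\underline p_v-p_v)\big].$$
The indicator of $\mathcal N$ is at most the indicator of $\mathcal N_{\ell-1}$ times the product of the block indicators $I$. The blocks are independent given $\mathcal F_\ell$. First condition on the edge blocks as well, and apply (13) to each node block with $a=\lambda\underline p_v$. Then apply (13) to each edge block with $a=\lambda\mu_v$. This gives $\mathbb E[\mathbb I\{\mathcal N\}e^{\lambda\Delta(S)}]\le1$.

Let $W=\mathbb I\{\mathcal N\}\max_S\Delta(S)$. Then $\mathbb Ee^{\lambda W}\le1+|\mathcal S|$, so Jensen's inequality gives $\mathbb EW\le\log(1+|\mathcal S|)/\lambda$. The first bound in (12) gives $W\le2n/\lambda$. Hence $\mathbb EW\le\kappa/\lambda$. The event $\neg\mathcal N$ contributes at most $n/T^2$. ∎

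### C. Proof of Lemma 3

Keep the notation of Appendix VII-B, and let $H=\sum_{i\in A}h_i$. We use the elementary inequality
$$\min\{1,9\lambda H\}\le10\log(1+\lambda H)=10\Psi(A).\tag{14}$$
Put $\mu_i'=\hat\mu_i$ for fine arms and $\mu_i'=\mu_i$ for coarse arms. The function $p(A;\cdot)$ is increasing and $1$-Lipschitz in each coordinate. When $I=1$, (9) and (10) therefore give
$$\underline p\ge p(A;\mu')-8\lambda H.\tag{15}$$
In that case also $\mu'\ge\mu/2$ on $A$. Keeping each success with probability $1/2$ shows that $p(A;\mu/2)\ge p/2$. With (14) and $\underline p\ge0$, this proves the second claim.

The first claim holds for $\ell=0$, because $h_v^0\ge4/5$ gives $10Q^0\ge r(S^*;\mu)$. For $\ell\ge1$ we show that, on $\mathcal N_{\ell-1}$,
$$\mathbb E[\underline p\mid\mathcal F_\ell]\ge p-10\Psi(A)-2/T.\tag{16}$$
By (14), we may assume $9\lambda H<1$.

Suppose $I=1$. Let $(\tilde X_i)_{i\in A}$ be fresh independent Bernoulli variables with means $\mu_i$. Put $R=\mathbb I\{\text{some }\tilde X_i=1\}$, and $\chi_i=(\tilde X_i-\mu_i)/V_i$ for $i\in F$. A change of measure gives
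$$p(A;\mu')=\mathbb E_{\tilde X}\Big[R\prod_{i\in F}(1+e_i\chi_i)\Big].$$
Expand the product. The terms of degree zero and one contribute $p+\sum_{i\in F}c_ie_i$. Let $x=\sum_{i\in F}e_i^2/V_i$, so that $x\le2H\le1$. The remaining terms are orthogonal, and their sum has second moment at most $e^x-1-x\le x^2$. By Cauchy–Schwarz they contribute at least $-x$.

By (10), $\sum_{i\in F}c_ie_i\ge Z(\psi)-2H$. Combining these bounds with (15), we obtain, for either value of $I$,
$$\underline p\ge p+Z(\psi)-9\lambda H-(1-I)(1+|Z(\psi)|).$$
By (8) and (11), $Z(\psi)$ has conditional mean zero and second moment at most one. By Lemma 1, $I=0$ has conditional probability at most $1/T^2$. Cauchy–Schwarz and (14) now give (16).

Finally take $S=S^*$. Let $a_v,b_v\in[0,1]$ be the conditional means of $\underline\mu_v$ and $\underline p_v$ given $\mathcal F_\ell$. The two blocks are conditionally independent, so
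$$\mu_vp_v-\mathbb E[\underline\mu_v\underline p_v\mid\mathcal F_\ell]=p_v(\mu_v-a_v)+a_v(p_v-b_v).$$
Apply (16) to both differences and sum over $v$. The result is at most $10(Q^\ell+P^\ell)+4n/T$. The event $\neg\mathcal N_{\ell-1}$ contributes at most $n/T^2$. ∎

### D. Proof of Lemma 4

Fix an arm and let $k=(s^\ell)^2/\omega^\ell$, so that $k\le s^\ell\le1$. By (6), $\omega^\ell\le V+s^\ell+3s^{\ell-1}$.

If $s^{\ell-1}\le V+s^\ell$, then $\omega^\ell\le4(V+s^\ell)$, and hence $h^\ell\le4k$. Otherwise $\omega^\ell\le4s^{\ell-1}\le8h^{\ell-1}$, and hence $h^\ell\le s^\ell=\sqrt{k\omega^\ell}\le\sqrt{8kh^{\ell-1}}$.

Put $x=\lambda\sum_{i\in A}k_i\le\lambda K$ and $x'=\lambda\sum_{i\in A}h_i^{\ell-1}$. Summing over $A$ and using Cauchy–Schwarz,
$$\lambda\sum_{i\in A}h_i^\ell\le4x+\sqrt{8xx'}.$$
The function $\log(1+\cdot)$ is subadditive, and $(1+\sqrt{8xx'})^2\le(1+8x)(1+x')$. Thus
$$\Psi^\ell(A)\le\log(1+4x)+\tfrac12\log(1+8x)+\tfrac12\Psi^{\ell-1}(A)\le8\log(1+x)+\tfrac12\Psi^{\ell-1}(A).$$
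Considering $x\le1$ and $1\le x\le\lambda K$ separately shows that $\log(1+x)\le J(1-e^{-x})$. Finally, $1-e^{-x}=p(A;g^\ell)$. ∎

### E. Proof of Lemma 5

Write $g=g_t^{\ell_t}$ and
$$\Sigma_t=\sum_v\big[p_v(S_t;\mu_t)\,g_v+p_v(S_t;g)\big].$$
By Lemma 2 and $2C\le C^2$, we have $\mathrm{bon}_t^{\ell_t}(S_t)\le C^2\Sigma_t+nC\,\mathbb I\{\neg\mathcal N\}$.

For a local set $A$, let $w(A)=\sum_{i\in A}\|\phi_t(i)\|^2_{G^{-1}}/\omega_i$, computed in layer $\ell_t$. Since $s_i^2\le2\beta^2\|\phi_t(i)\|^2_{G^{-1}}+2\xi^2$ and $\omega_i\ge\xi$,
$$p(A;g)\le2\lambda\beta^2\min\{1,w(A)\}+2\lambda/T.$$
Recording $A$ raises $\log\det G$ by at least $\log(1+w(A))\ge\frac12\min\{1,w(A)\}$.

Condition on the past and on $\ell_t$. The set $S_t\times\{v\}$ is recorded with probability $1/2$, and node $v$ with probability $p_v(S_t;\mu_t)/2$. Let $\delta_t$ be the total increase of all log-determinants in round $t$. Then
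$$\mathbb E\Sigma_t\le8\lambda\beta^2\,\mathbb E\delta_t+4\lambda n/T.$$
Target $v$ has $2L$ Gram matrices, whose eigenvalues stay in $[\gamma,\gamma+KT/\xi]$. Hence $\sum_t\delta_t\le2LD\Gamma$. The total expected bonus is at most $16C^2\beta^2L\Gamma\lambda D+4C^2\lambda n+nC$, which proves the lemma. ∎

### F. Proof of Theorem 2

**Construction.** Let $k=\lceil K/M\rceil$, so that $K\le kM\le2K$. Form $M$ groups of $\nu=\lfloor n/M\rfloor$ targets, and $d-1$ phases of $T_0=\lfloor T/(d-1)\rfloor$ rounds. Leftover targets and rounds have zero features.

Fix $\epsilon\in(0,1]$. Group $a$ has parameter $(1,\epsilon\sigma_{a,1},\dots,\epsilon\sigma_{a,d-1})$, where the $\sigma_{a,j}$ are independent fair signs. Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis. Node features equal $\mathbf e_0$.

Each group has $2k$ candidates of its own, $k$ of each sign. In phase $j$, a candidate of sign $\pm$ has feature $(\mathbf e_0\pm\mathbf e_j)/(8k)$ on the edges to its group, and zero on all other edges. Call it *good* if its sign is $\sigma_{a,j}$, and *bad* otherwise. Good and bad edges have means $p_\pm=(1\pm\epsilon)/(8k)$.

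Reveal all outcomes after each round. Extra candidates never reduce the reward, so we may assume that the agent picks exactly $K$.

**Cost of a bad candidate.** Suppose $x_a\le2k$ candidates of group $a$ are selected, of which $b_a$ are bad. Since $(1-p_+)^{2k}\ge1/2$, each target of the group yields at most
$$1-(1-p_+)^{x_a}-b_a(p_+-p_-)/2.$$
By concavity, $\sum_a(1-(1-p_+)^{x_a})$ is largest for a balanced allocation. That allocation has all $x_a\le k$, so good candidates alone can realize it. The regret of the round is therefore at least $\frac{\nu\epsilon}{8k}\sum_ab_a$.

**Number of bad candidates.** Take $\epsilon=1/(5\sqrt{\nu T_0})$. The sign $\sigma_{a,j}$ affects $2k\nu T_0$ outcomes. Flipping it changes each of their laws by a KL divergence of at most
$$\frac{(p_+-p_-)^2}{p_-(1-p_+)}\le\frac{4\epsilon^2}{3k}.$$
The total is below $1/8$, so Pinsker's inequality bounds the total variation distance by $1/4$.

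In any round, the expected number of good minus bad selections in a group is then at most $k/4$. Summing over groups gives at most $K/2$, so $\mathbb E\sum_ab_a\ge K/4$. Averaged over the signs, the regret is at least
$$(d-1)T_0\,\nu\epsilon M/64=\Omega(\sqrt{dnMT}).$$

For the second term, take $\epsilon=1$ and count only the first round of each phase. Nothing is yet known about the signs of that phase, so the regret is at least $(d-1)\nu M/64=\Omega(dn)$. The larger of the two bounds is at least half their sum. ∎

### G. Proof of Theorem 3(a)

**Construction.** Let $\mathcal U=\{-1,+1\}$ and $\epsilon=1/(100\sqrt T)$. Let $\theta_v=(1,\epsilon\sigma_v)$, where $\sigma$ is uniform on $\{\pm1\}^n$. Node features are $(1,0)$. A context is a pair $(z,c)\in\{\pm1\}^n\times[-1,1]$. It gives edge $(u,v)$ the feature $(\frac12-\frac{u\epsilon c}4,\frac{uz_v}4)$, so server $u$ has expected reward
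$$\frac n2+\frac{u\epsilon}4\big(\langle z,\sigma\rangle-nc\big).$$

Given $\sigma$, let $Y_{t,v}$ be independent signs with means $\epsilon\sigma_v$. The outcome of a selected edge can be generated as a Bernoulli variable with mean $\frac12+\frac u4(z_vY_{t,v}-\epsilon c)$. We reveal $Y_t$ to the agent after each round, and may then assume that it always selects a server. The environment may also use $Y_t$, because it can sample it from its conditional law given $\sigma$, the context, the action and the observed outcomes.

Let $M=\lfloor\sqrt n/4\rfloor$, which is at least $\sqrt n/5$ for large $n$. Divide the targets into $M$ groups of size at most $2n/M$. Use $M$ phases of $T_0=\lfloor T/M\rfloor$ rounds, each with a fixed context. Leftover rounds have zero features. Let $\mathcal H_j$ contain the variables $(z,c,W,\zeta)$ defined next, and all the $Y_t$, from the phases before $j$.

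At the start of phase $j$, draw $\sigma'$ from the law of $\sigma$ given $\mathcal H_j$, conditionally independently of $\sigma$. Draw fair signs $\zeta,\rho_1,\dots,\rho_n$. For each group $a$, and each target $v$ in it, set
$$x_a=\frac12\sum_{w\in a}\rho_w(\sigma_w-\sigma_w'),\qquad z_v=\zeta\rho_v\,\mathrm{sgn}(x_a),$$
where $\mathrm{sgn}(0)$ is a fresh fair sign for that group. Put
$$c=\langle z,\sigma+\sigma'\rangle/(2n),\qquad W=\sum_a|x_a|.$$
Then $\langle z,\sigma\rangle-nc=\zeta W$. Server $\zeta$ is optimal, and the other server loses $\epsilon W/2$ per round.

Now swap $\sigma$ with $\sigma'$, and flip $\zeta$ and the tie-breaking signs. This preserves the joint law given $\mathcal H_j$ and leaves $(z,c,W)$ unchanged. Hence $\zeta$ is a fair sign given $\mathcal G_j=(\mathcal H_j,z,c,W)$.

**The gap stays large.** Each $Y_{t,v}$ carries at most $\epsilon^2$ nats of information about $\sigma$. The vector $\rho$ is independent of $(\sigma,\mathcal H_j)$, and given $\rho$ the tuple $(z,c,W,\zeta)$ takes at most $2^{M+1}(2n+1)^2$ values. For large $n$, the mutual information therefore satisfies
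$$\mathsf I(\sigma;\mathcal H_j)\le nT\epsilon^2+M\log\big(2^{M+1}(2n+1)^2\big)\le n/4.$$
Let $\bar\sigma_v=\mathbb E[\sigma_v\mid\mathcal H_j]$. Pinsker's inequality and the prior independence of the $\sigma_v$ give
$$\sum_v\mathbb E\bar\sigma_v^2\le2\sum_v\mathsf I(\sigma_v;\mathcal H_j)\le2\,\mathsf I(\sigma;\mathcal H_j)\le n/2.$$
The expected number of coordinates where $\sigma$ and $\sigma'$ differ is thus $\sum_v(1-\mathbb E\bar\sigma_v^2)/2\ge n/4$.

Suppose $N_a$ of these coordinates lie in group $a$. Khintchine's inequality with its sharp constant [23] gives $\mathbb E_\rho|x_a|\ge\sqrt{N_a/2}\ge\frac12N_a\sqrt{M/n}$. Also $\mathbb E_\rho x_a^2=N_a$. Hence, in every phase,
$$\mathbb EW\ge\sqrt{nM}/8,\qquad\mathbb EW^2\le nM.\tag{17}$$

**The better server stays hidden.** Let $Y^{(j)}$ collect the $Y_t$ of phase $j$. Let $\delta_j$ be the total variation distance between its laws given $(\mathcal G_j,\zeta_j=1)$ and $(\mathcal G_j,\zeta_j=-1)$. Given $\mathcal G_j$, the agent errs in each round of the phase with probability at least $(1-\delta_j)/2$. Pinsker's inequality gives $\mathbb E\delta_j^2\le2\,\mathsf I(\zeta_j;Y^{(j)}\mid\mathcal G_j)$.

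Let $\tilde Y$ be one extra batch of $T_0$ vectors, generated from $\sigma$ in the same way and never used in the game. For every $j$, the triples $(\mathcal G_j,\zeta_j,Y^{(j)})$ and $(\mathcal G_j,\zeta_j,\tilde Y)$ have the same law. The chain rule gives
$$\sum_j\mathbb E\delta_j^2\le2\sum_j\mathsf I(\zeta_j;\tilde Y\mid\mathcal G_j)\le2\,\mathsf I(\mathcal H_{M+1};\tilde Y)\le2\,\mathsf I(\sigma;\tilde Y)\le2nT_0\epsilon^2\le\frac M{200}.$$
By (17) and Cauchy–Schwarz, the regret averaged over $\sigma$ is at least
$$\frac{T_0\epsilon}4\sum_j\mathbb E[W_j(1-\delta_j)]\ge\frac{T_0M\epsilon\sqrt{nM}}4\Big(\frac18-\frac1{\sqrt{200}}\Big).$$
Since $T_0M\ge T/2$, this is $\Omega(n^{3/4}\sqrt T)$. ∎

### H. Proof of Theorem 3(b)

**Linearization.** The observed reward $R_{t,v}\in\{0,1\}$ of target $v$ has a mean that is a known polynomial of degree at most $K+1$ in $\theta_v$. Listing the monomials and rescaling, we write this mean as $\langle\vartheta,\psi_{t,v}(S_t)\rangle$. Here $\vartheta$ has $O(1)$ coordinates per target and $\|\vartheta\|_2^2=O(n)$. The vector $\psi_{t,v}(S)$ is supported on the coordinates of $v$ and has norm at most one.

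Let $\psi_t(S)=\sum_v\psi_{t,v}(S)$, and omit the argument when it is the played action. Define
$$G_t=I+\sum_{s<t}\sum_v\psi_{s,v}\psi_{s,v}^\top,\qquad\Lambda_t=G_t+\frac1{\sqrt n}\sum_{s<t}\psi_s\psi_s^\top,$$
$$\hat\vartheta_t=\Lambda_t^{-1}\sum_{s<t}\sum_v\Big(\psi_{s,v}+\frac{\psi_s}{\sqrt n}\Big)R_{s,v}.$$
This is ridge regression on the individual rewards, with their total included as an extra observation of weight $1/\sqrt n$.

**Algorithm.** Let $w_t(S)=\|\psi_t(S)\|^2_{G_t^{-1}}$ and $\hat r_t(S)=\langle\hat\vartheta_t,\psi_t(S)\rangle$. If some $S$ has $w_t(S)>\sqrt n$, play it and call the round *forced*. Otherwise draw $S_t$ from
$$\pi_t(S)=\frac1{\eta\,(b_t-\hat r_t(S))},\qquad\eta=n^{-3/4}\sqrt{T/\log T},$$
where $b_t>\max_S\hat r_t(S)$ makes the probabilities sum to one.

The matrix $G_t$ is block diagonal, and each $\|\psi_{t,v}\|^2_{G_t^{-1}}\le1$. Hence $\sum_tw_t(S_t)\le2\log\det G_{T+1}=O(n\log T)$. There are thus $O(\sqrt n\log T)$ forced rounds, and they cost $O(n^{3/2}\log T)$ in total.

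**Prediction error.** Let $e_t=\hat\vartheta_t-\vartheta$, and let $\varepsilon_{t,v}$ be the centered rewards. Then
$$\Lambda_{t+1}e_{t+1}=\Lambda_te_t+\sum_v\psi_{t,v}\Big(\varepsilon_{t,v}+\frac1{\sqrt n}\sum_{v'}\varepsilon_{t,v'}\Big).$$
Condition on the past, the context and $S_t$. The $\varepsilon_{t,v}$ are independent with variances at most $1/4$, so each bracket has mean zero and second moment at most one.

Take squared $\Lambda_{t+1}^{-1}$-norms and expectations, so that the cross term vanishes. For the noise term, use $\Lambda_{t+1}\succeq G_t$ and the block structure of $G_t$. For the first term, use $\Lambda_{t+1}\succeq\Lambda_t+\psi_t\psi_t^\top/\sqrt n$, the Sherman–Morrison formula and $\Lambda_t\succeq G_t$. This gives
$$\mathbb E\|e_{t+1}\|^2_{\Lambda_{t+1}}\le\|e_t\|^2_{\Lambda_t}-\frac{\langle e_t,\psi_t\rangle^2}{\sqrt n+w_t(S_t)}+w_t(S_t).$$
Summing over $t$, with $\|e_1\|^2_{\Lambda_1}=O(n)$, we obtain
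$$\mathbb E\sum_{t\text{ not forced}}\langle e_t,\psi_t\rangle^2=O(n^{3/2}\log T).\tag{18}$$

**Regret.** Let $x(S)=\langle e_t,\psi_t(S)\rangle$. The conditional expected regret of an unforced round equals
$$\frac{|\mathcal S|}\eta-\frac1{\eta\pi_t(S_t^*)}-x(S_t^*)+\mathbb E_{\pi_t}x.$$
We have $-x(S_t^*)\le\frac1{\eta\pi_t(S_t^*)}+\frac\eta4\pi_t(S_t^*)x(S_t^*)^2$ and $\mathbb E_{\pi_t}x\le\frac1\eta+\frac\eta4\mathbb E_{\pi_t}x^2$. The regret of the round is therefore at most $(|\mathcal S|+1)/\eta+\frac\eta2\mathbb E_{\pi_t}x^2$. By (18) and $|\mathcal S|=O(1)$, the unforced rounds cost $O(n^{3/4}\sqrt{T\log T})$ in total. ∎
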